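# A Short Regret Analysis of a Primal-Dual Algorithm for Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** SOLID, introduced by Tirinzoni, Pirotta, Restelli and Lazaric, is an asymptotically optimal algorithm for contextual linear bandits. We give a short, self-contained proof of its optimality and of its finite-time remainder $O((\log\log n)^{1/2}(\log n)^{3/4})$. The proof rests on one inequality with a free multiplier. One value of the multiplier bounds the duration of exploration, and another bounds its cost. The confidence set follows in a few lines from the Cauchy–Binet formula. The finite-time rate uses a regularity condition that the original proof also invokes. We show that the rate can fail without this condition, whereas asymptotic optimality does not need it.

## 1 Introduction

In a contextual linear bandit, a learner repeatedly sees a random context, chooses an arm, and collects a noisy reward whose mean is linear in an unknown parameter $\theta^\star$. Every uniformly good strategy has regret at least $(v^\star-o(1))\log n$, where $v^\star$ is the price of the cheapest experiment that certifies the optimal arms [2]. Lattimore and Szepesvári [3] showed that optimistic strategies can miss this constant. They attained it by tracking an estimate of the optimal experiment, an approach later developed for general structures [4] and for contexts [5]. Degenne et al. [6] replaced exact optimization by online learning. Building on their work, Tirinzoni et al. [1] designed the primal-dual algorithm SOLID.

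The main result of [1], its Theorem 2, is proved over seven appendices. The argument builds a confidence set from two nested coverings and a peeling. It compares two optimization problems through their optimal multipliers, and it counts phases by a separate argument based on strong duality and constraint violations. Later analyses of instance optimality [7, 8] concern other algorithms, and we know of no other proof for SOLID.

**Contributions.** We analyze the same algorithm with the same tuning and use no lemma of [1].

- We bound both the number of phases and the regret by a single inequality (Lem. 4). The definition of $v^\star$ takes the place of duality theory, and the problem solved in a phase need not be feasible.
- We obtain the confidence set without covering the parameter space (Thm. 1). Discarding the first phases then removes all accounting of rounds in which concentration fails.
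- We isolate the regularity condition behind the finite-time rate and prove that it cannot simply be omitted (Prop. 2).

Our additive constant depends on more parameters than the one announced in [1]. Sect. 5 compares the two statements, and App. A credits the ideas that we reuse.

## 2 Preliminaries

The context set $\mathcal X$ and the arm set $\mathcal A$ are finite. Features $\phi(x,a)\in\mathbb R^d$ define the means $\mu_\theta(x,a)=\phi(x,a)^\top\theta$, and $a^\star_\theta(x)$ is the set of best arms in context $x$. In round $t$, a context $X_t\sim\rho$ is drawn independently of the past. The learner picks $A_t$ and observes $Y_t=\mu_{\theta^\star}(X_t,A_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$. The gaps are $\Delta(x,a)=\max_{a'}\mu_{\theta^\star}(x,a')-\mu_{\theta^\star}(x,a)$, the least positive gap is $\Delta_{\min}$, and the regret at horizon $n\ge3$ is $R_n=\sum_{t\le n}\Delta(X_t,A_t)$.

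**Assumption 1.** The parameter $\theta^\star$ lies in a known compact convex set $\Theta$ of vectors of norm at most $B$. All features have norm at most $L$, and $\rho$ has full support. Under $\theta^\star$, each context $x$ has exactly one best arm $a^\star(x)$.

Convexity is used only for the projection step, as in [1, Lem. 9]. For functions on $\mathcal X\times\mathcal A$ we write $\langle\eta,u\rangle=\sum_{x,a}\eta(x,a)u(x,a)$. An *allocation* is a nonnegative such function. A *policy* $\omega$ gives a distribution over arms in each context, and $\rho\omega$ is the allocation $\rho(x)\omega(x,a)$. The symbol $\lesssim$ hides absolute constants only.

**Regularized least squares.** Fix $\nu\ge\max\{L^2,1\}$, write $\phi_t=\phi(X_t,A_t)$, and set
$$V_t=\nu\,\mathrm{Id}+\sum_{s\le t}\phi_s\phi_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}\phi_sY_s,\qquad Z=\max_{0\le t\le n}\|\hat\theta_t-\theta^\star\|_{V_t}^2 .$$

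**Theorem 1.** *Let $K=|\mathcal X||\mathcal A|+d$, $H_n=\frac{3d}2\log(2K\log(en))$ and*
$$r_{n,\delta}(H)=\Big(B\sqrt\nu+\sqrt{2\sigma^2\big(1+\tfrac1{\log n}\big)\big(\log\tfrac1\delta+H\big)}\Big)^2 .$$
*For every strategy and every $\delta\in(0,1]$, we have $\mathbb P\{Z>r_{n,\delta}(H_n)\}\le\delta$.*

The proof is in App. E. Put $c_0=B^2\nu+\sigma^2\log(2K)$. We call a radius $c_{n,\delta}$ *admissible* if it is nonincreasing in $\delta$ and, for some constant $\kappa\ge1$,
$$\mathbb P\{Z>c_{n,\delta}\}\le\kappa\delta,\qquad c_{n,\delta}\lesssim\sigma^2\log\tfrac1\delta+c_0d\log\log n,\qquad \frac{c_{n,1/n}}{2\sigma^2\log n}\to1. \tag{1}$$
The radius $r_{n,\delta}(H_n)$ is admissible with $\kappa=1$. App. E shows that the radius of [1] is admissible too.

## 3 Lower Bound

Let $\mathrm{kl}(\theta,\theta')=(\mu_\theta-\mu_{\theta'})^2/(2\sigma^2)$, a function of $(x,a)$. The alternatives to $\theta$ and the information in an allocation $\eta$ are
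$$\mathrm{Alt}(\theta)=\{\theta'\in\Theta:\ a^\star_{\theta'}\ne a^\star_\theta\},\qquad I_\theta(\eta)=\inf_{\theta'\in\mathrm{Alt}(\theta)}\langle\eta,\mathrm{kl}(\theta,\theta')\rangle .$$
We write $I=I_{\theta^\star}$ and exclude the trivial case $\mathrm{Alt}(\theta^\star)=\emptyset$. The function $I$ is monotone, positively homogeneous and superadditive. The constant of the lower bound [2, 5] and the feasibility threshold of [1] are given by
$$v^\star=\inf\{\langle\eta,\Delta\rangle:\ I(\eta)\ge1\},\qquad 1/\underline z=\max_\omega I(\rho\omega).$$
By homogeneity, every allocation satisfies
$$\langle\eta,\Delta\rangle\ge v^\star I(\eta). \tag{2}$$

We measure how well $z$ rounds of a policy can imitate the optimal experiment by
$$\varepsilon(z)=\min_\omega\Big\{\big(z\langle\rho\omega,\Delta\rangle-v^\star\big)_++\big(1-zI(\rho\omega)\big)_+\Big\}.$$
Its decay is controlled by the following condition, in which $\omega^\star$ is the policy that always plays $a^\star(x)$.

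**Condition (R).** There are $\zeta<\infty$ and an allocation $\eta^\star$ with $\langle\eta^\star,\Delta\rangle\le v^\star$ and $\sum_a\eta^\star(x,a)\le\zeta\rho(x)$ for all $x$, such that
$$\sqrt{\langle\eta^\star,\mathrm{kl}(\theta^\star,\theta')\rangle}+\sqrt{\zeta\langle\rho\omega^\star,\mathrm{kl}(\theta^\star,\theta')\rangle}\ge1\qquad\text{for all }\theta'\in\mathrm{Alt}(\theta^\star).$$

The proof in [1] relies on a property stated there as Proposition 2 and attributed to [6]. In [6] that property is an assumption. Condition (R) asks for no more.

**Proposition 1.** *The property in [1, Prop. 2] implies (R). Condition (R) also holds whenever $\Theta$ is a polytope.*

The next lemma contains everything else that we need about the lower bound. Both results are proved in App. B.

**Lemma 1.** *Let $D=2BL/\sigma^2$.*

*(a) For $\theta\in\Theta$ and allocations $\eta,\eta'$,*
$$|I_\theta(\eta)-I(\eta)|\le D\langle\eta,|\mu_\theta-\mu_{\theta^\star}|\rangle,\qquad |I(\eta)-I(\eta')|\le DBL\|\eta-\eta'\|_1 .$$

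*(b) $v^\star<2BL\underline z$.*

*(c) $\varepsilon(z)\le1$, and $\varepsilon(z)\to0$ as $z\to\infty$. Under (R), $\varepsilon(z)\le\zeta/z$.*

## 4 The Primal-Dual Algorithm

We recall SOLID [1, Alg. 1]. It starts in phase $0$ with the uniform policy $\omega_1$, a multiplier $\lambda_1\in[0,\lambda_{\max}]$, and $\tilde\theta_0=0$.

**Estimation.** After round $t$, the estimate $\tilde\theta_t$ is the $V_t$-projection of $\hat\theta_t$ onto $\Theta\cap\{\theta:\|\theta-\hat\theta_t\|_{V_t}^2\le\beta\}$. If this set is empty, the previous estimate is kept. The empirical context distribution is $\hat\rho_t$, with $\hat\rho_0$ arbitrary. Within round $t$ we abbreviate $\tilde\theta=\tilde\theta_{t-1}$ and $\hat\rho=\hat\rho_{t-1}$.

**Accuracy test.** If $\inf_{\theta'\in\mathrm{Alt}(\tilde\theta)}\|\tilde\theta-\theta'\|^2_{V_{t-1}}>\beta$, the algorithm *exploits*: it plays an arm of $a^\star_{\tilde\theta}(X_t)$ and keeps $(\omega_t,\lambda_t)$. Otherwise it *explores* and draws $A_t\sim\omega_t(X_t,\cdot)$. We let $S_t$ count the exploration rounds up to and including $t$.

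**Optimistic update.** In an exploration round of phase $k$, put $w_t(x,a)=\|\phi(x,a)\|_{V_{t-1}^{-1}}\le1$ and $b_t=\sqrt{\gamma_t}\,w_t$. Define
$$f_t(\omega)=\langle\hat\rho\omega,\mu_{\tilde\theta}+b_t\rangle,\qquad g_t(\omega)=I_{\tilde\theta}(\hat\rho\omega)+D\langle\hat\rho\omega,b_t\rangle-\frac1{z_k}.$$
With $q_t$ a supergradient of the concave function $f_t+\lambda_tg_t$ at $\omega_t$, the update is
$$\omega_{t+1}(x,\cdot)\propto\omega_t(x,\cdot)\,e^{\alpha_kq_t(x,\cdot)},\qquad \lambda_{t+1}=\min\{(\lambda_t-\alpha_kg_t(\omega_t))_+,\lambda_{\max}\}.$$

**Phases.** Phase $k$ ends after $p_k$ exploration rounds. The policy and the multiplier then return to $(\omega_1,\lambda_1)$.

## 5 Regret Analysis

**Assumption 2.** $\lambda_{\max}\ge2BL\underline z$.

**Theorem 2** (cf. [1, Thm. 2]). *Let Asm. 1 and 2 hold and let $c_{n,\delta}$ be admissible. For some $z_0\ge1$, run SOLID with*
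$$\beta=c_{n,1/n},\quad \gamma_t=c_{n,1/S_t^2},\quad z_k=z_0e^k,\quad p_k=\lceil z_ke^{2k}\rceil,\quad \alpha_k=p_k^{-1/2}.$$

*(i) SOLID is asymptotically optimal: $\limsup_n\mathbb E[R_n]/\log n\le v^\star$.*

*(ii) Under (R), for every $n\ge3$,*
$$\mathbb E[R_n]\le v^\star\frac{c_{n,1/n}}{2\sigma^2}+C_{\log}(\log\log n)^{1/2}(\log n)^{3/4}+C_{\rm const}.$$
*Here, with $\Lambda=1+\lambda_{\max}$ and $C_{\rm opt}=|\mathcal X|\log|\mathcal A|+\Lambda^2+B^2L^2$,*
$$C_{\log}\lesssim C_1:=\sqrt{z_0}\Big(C_{\rm opt}+(1+\Lambda D)\big(BL+\sqrt{c_0d}\big)\sqrt{|\mathcal X|}\Big).$$
*The constant $C_{\rm const}$ is at most a fixed polynomial in*
$$d,\ |\mathcal X|,\ \log|\mathcal A|,\ B,\ L,\ \nu,\ \sigma,\ \sigma^{-1},\ \lambda_{\max},\ z_0,\ \zeta,\ \kappa,\ \Delta_{\min}^{-1},\ (\lambda_{\max}-v^\star)^{-1}. \tag{3}$$

The leading term and the order of the remainder are those of [1]. For fixed inputs, $C_{\log}$ also has the announced form. It is at most linear in each of $|\mathcal X|$, $B^2$, $L^2$, $\sqrt d$ and $1/\sigma^2$ up to logarithms, it is logarithmic in $|\mathcal A|$, and it does not involve $\rho$. The statements differ in two respects.

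**1) The additive constant.** In [1], $C_{\rm const}$ is described by a shorter list of parameters than (3). That description does not track the additive term that arises when solving for the number of phases [1, App. G.3.6]. We keep this term and do not prove the shorter description. In particular, our $C_{\rm const}$ is polylogarithmic in $|\mathcal A|$ when $\kappa=1$. This covers the radius of Thm. 1 at all horizons, and the radius of [1] once $\log n\ge(2K)^3$.

**2) Regularity.** Condition (R) enters the proof in [1] but not the statement. Part (i) removes it from the proof of asymptotic optimality. Part (ii) is false without some such condition, as App. F shows.

**Proposition 2.** *There is a three-armed instance satisfying Asm. 1 on which SOLID, run as in Thm. 2, has*
$$\mathbb E[R_n]\ge v^\star\frac{c_{n,1/n}}{2\sigma^2}+\frac14(\log n)^{4/5}\qquad\text{for all large }n.$$

## 6 Conclusion

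Information costs at least $v^\star$ per unit, the primal-dual updates buy it at nearly that price, and the test stops them after about $\log n$ units. These three facts suffice for the guarantee of SOLID. We leave open whether $\Delta_{\min}^{-1}$ and $(\lambda_{\max}-v^\star)^{-1}$ can be removed from the additive constant.

# Appendix

## A Comparison to Related Work

From [1] we keep the optimism argument, the comparison of sampled and expected design matrices, and the choice $\lambda=v^\star$. Linking information to the test by superadditivity appears in [1, 6]. Using a free dual comparator to control both an objective and a constraint is standard [12, 13]. Here we combine it with (2), applied to the actual pull counts.

The union bound over regularizers in App. E is a form of stitching [14]. The choice of a maximum-volume basis is in the spirit of barycentric spanners [15].

The estimates in [1] multiply a radius of order $\sqrt{d\log\log n}$ by a sum of widths that carries a second factor $\sqrt{d\log\log n}$. Lem. 3 avoids the second factor by treating optimal pulls separately, and so reaches the stated rate.

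## B Lower Bound

**Proof of Lem. 1.** (a) Means lie in $[-BL,BL]$, so $|\mathrm{kl}(\theta,\theta')-\mathrm{kl}(\theta^\star,\theta')|\le D|\mu_\theta-\mu_{\theta^\star}|$ for $\theta'\in\Theta$. This gives the first bound when $a^\star_\theta=a^\star_{\theta^\star}$, since the two infima then run over the same set. Otherwise each of $\theta,\theta^\star$ is an alternative to the other. Both infima then lie between $0$ and $\langle\eta,\mathrm{kl}(\theta,\theta^\star)\rangle\le D\langle\eta,|\mu_\theta-\mu_{\theta^\star}|\rangle$. The second bound follows from $0\le\mathrm{kl}\le DBL$.

(b) Let $\omega$ maximize $I(\rho\omega)$ and put $\eta=\underline z\rho\omega$. Then $I(\eta)=1$, so $v^\star\le\langle\eta,\Delta\rangle\le2BL\underline z$. If the last inequality is an equality, every pair in the support of $\eta$ has gap $2BL$, which forces $\phi(x,a)=-\phi(x,a^\star(x))$. Moving all the mass to the optimal arms then preserves the information, and so $v^\star=0$.

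(c) The policy $\omega^\star$ shows that $\varepsilon(z)\le1$. Any $\eta$ with $\sum_a\eta(x,a)\le z\rho(x)$ for all $x$ can be completed to some $z\rho\omega$ by adding optimal pulls. This adds no cost and loses no information. Applying it to nearly optimal allocations in the definition of $v^\star$ gives $\varepsilon(z)\to0$.

Under (R) and for $z>\zeta$, apply it to $\eta^\star+(z-\zeta)\rho\omega^\star$. Write the inequality in (R) as $\sqrt Q+\sqrt{\zeta P}\ge1$. By Cauchy–Schwarz,
$$Q+(z-\zeta)P\ge\Big(1+\frac\zeta{z-\zeta}\Big)^{-1}=1-\frac\zeta z .$$
Hence $\varepsilon(z)\le\zeta/z$. For $z\le\zeta$ this bound follows from $\varepsilon(z)\le1$. ∎

**Proof of Prop. 1.** Let $\mathcal H$ be the affine space of parameters that agree with $\theta^\star$ on all pairs $(x,a^\star(x))$. Along a minimizing sequence for $v^\star$, the suboptimal coordinates are bounded. Let $\eta^\star$ be a limit point of these coordinates, with zero mass on optimal arms, and put $\bar z=\max_x\sum_a\eta^\star(x,a)/\rho(x)$. Then $\langle\eta^\star,\Delta\rangle=v^\star$. With $Q,P$ as above, we also have $Q\ge1$ on $\mathrm{Alt}(\theta^\star)\cap\mathcal H$.

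The property in [1] says that each alternative $\theta'$ admits $\theta''\in\mathrm{Alt}(\theta^\star)\cap\mathcal H$ with
$$|\mu_{\theta'}-\mu_{\theta''}|(x,a)\le c_\Theta\,|\mu_{\theta'}-\mu_{\theta^\star}|(x,a^\star(x))\qquad\text{for all }x,a.$$
The triangle inequality gives $1\le\sqrt{Q(\theta'')}\le\sqrt{Q(\theta')}+c_\Theta\sqrt{\bar zP(\theta')}$. Thus (R) holds with $\zeta=\max\{1,c_\Theta^2\}\bar z$.

If $\Theta$ is a polytope, $\mathrm{Alt}(\theta^\star)$ is a finite union of polytopes $\mathcal C$. When $\mathcal C$ misses $\mathcal H$, the function $P$ has a positive minimum on $\mathcal C$. Otherwise Hoffman's error bound [17] gives a constant $c$ with $\mathrm{dist}(\theta',\mathcal C\cap\mathcal H)\le c\sqrt{P(\theta')}$ on $\mathcal C$. As $\sqrt Q$ is Lipschitz, (R) holds for large $\zeta$. ∎

## C High-Probability Events

Put $\ell=\beta/(2\sigma^2)$ and fix an integer scale
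$$m\ge m_1:=\lceil\max\{\ell,\log n,m_0\}\rceil .$$
The threshold $m_0\ge\max\{e^2,\kappa,(c_0d/\sigma^2)^2\}$ does not depend on $n$. We enlarge it finitely many times, saying "for large $m$". Under (R), each enlargement only requires a positive power of $m$ to exceed a polynomial in (3) and $\log m$. (Note that $1/D\le\sigma^2/\Delta_{\min}$.) So under (R), $m_0$ is polynomial in (3).

**The window.** Define
$$k_0=\min\{k:p_k\ge m^{3/4}\},\qquad k_1=\min\{k:e^{2k}\ge3m\},\qquad T=\sum_{k\le k_1}p_k .$$
For large $m$ we have $k_0<k_1$ and
$$\sum_{k\le k_0}p_k\lesssim m^{3/4},\qquad m^{3/2}\le T\lesssim z_0m^{3/2},\qquad \log T\lesssim\log m,\qquad \sum_{k\le k_1}\sqrt{p_k}\lesssim\sqrt T .$$
Let $\mathcal T$ be the set of exploration rounds $t\le n$ in phases $k_0<k\le k_1$. **Sums over $t$ in App. C and D run over $\mathcal T$.** We have $|\mathcal T|\le T$, and each $t\in\mathcal T$ satisfies
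$$t-1\ge S_{t-1}\ge m^{3/4},\qquad \alpha_k\le m^{-3/8},\qquad c_{n,m^{-3/2}}\le\gamma_t\le\gamma:=c_{n,1/T^2}\lesssim c_0d\log m. \tag{4}$$
Let $N(x,a)$ count the pulls of $(x,a)$ in $\mathcal T$, and let $\bar N=\sum_t\rho\omega_t$.

**The good event.** Let $G_m$ be the event that all of the following hold.

- (G1) $Z\le c_{n,m^{-3/2}}$.
- (G2) $\big(\sqrt{\hat\rho_s(x)}-\sqrt{\rho(x)}\big)^2\le4\log(s)/s$ for all $x$ and all $m^{3/4}\le s\le n$.
- (G3) $|\langle N-\bar N,\Delta\rangle|\le4BL\sqrt{T\log m}$ and $\|\langle N-\bar N,\phi\phi^\top\rangle\|_F\le4L^2\sqrt{T\log m}$.
- (G4) $\sum_t\langle\rho\omega_t,w_t\rangle\le2\sum_tw_t(X_t,A_t)+4\log m$.

**Lemma 2.** $\mathbb P(G_m^c)\lesssim\kappa m^{-3/2}$.

*Proof.* For (G1), use (1). For (G2), combine Chernoff's bound with the Bernoulli inequality $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$, as in [16]. Each pair $(x,s)$ fails with probability at most $2s^{-4}$. The total is $\lesssim|\mathcal X|m^{-9/4}\le m^{-3/2}$ for large $m$.

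Whether $t\in\mathcal T$ is decided before $X_t$ is drawn, and in that case $(X_t,A_t)$ has conditional law $\rho\omega_t$. Indexed by the rounds of $\mathcal T$, the sums in (G3) are therefore martingales with at most $T$ increments, of norm at most $2BL$ and $2L^2$ respectively. A Hilbert-valued martingale with $T$ increments of norm at most $b$ exceeds $r$ in norm with probability at most $2e^{-r^2/(2Tb^2)}$ [11, Thm. 3.5]. So (G3) fails with probability at most $4m^{-2}$.

Finally, $e^{-u}\le1-u/2$ on $[0,1]$. Successive conditioning gives $\mathbb E\exp\sum_t\big(\frac12\langle\rho\omega_t,w_t\rangle-w_t(X_t,A_t)\big)\le1$. By Markov's inequality, (G4) fails with probability at most $m^{-2}$. ∎

We collect all statistical errors in one quantity. Let
$$u_t=BL\|\hat\rho_{t-1}-\rho\|_1,\qquad e_t=u_t+2\langle\hat\rho_{t-1}\omega_t,b_t\rangle,\qquad \Psi=\sum_te_t+BL\sqrt{T\log m}+\sqrt{\gamma T}.$$

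**Lemma 3.** *Let $N_{\rm sub}$ be the number of suboptimal pulls in $\mathcal T$. On $G_m$,*
$$\Psi\lesssim\big(BL+\sqrt{c_0d}\big)\sqrt{\log m}\,\Big(\sqrt{|\mathcal X|T}+\sqrt{dN_{\rm sub}\log m}\Big).$$

*Proof.* By (G2), $\|\hat\rho_s-\rho\|_1\le4\sqrt{|\mathcal X|\log(s)/s}$ and $\hat\rho_s\le2\rho+8\log(s)/s$. Sum over the at most $T$ distinct values $s=t-1$ and use (G4):
$$\sum_tu_t\lesssim BL\sqrt{|\mathcal X|T\log m},\qquad \sum_t\langle\hat\rho_{t-1}\omega_t,w_t\rangle\lesssim\sum_tw_t(X_t,A_t)+|\mathcal X|\log^2m .$$
The last term is at most $\sqrt T$ for large $m$.

At the $j$-th pull of a pair we have $V_{t-1}\succeq j\phi_t\phi_t^\top$, because $\nu\ge L^2$. Its width is then at most $j^{-1/2}$. There are $|\mathcal X|$ optimal pairs, so their widths sum to at most $2\sqrt{|\mathcal X|T}$.

The elliptical potential lemma [9, Lem. 10–11] says that the squared widths of a sequence of $j$ pulls sum to at most $2d\log(1+j)$. It also applies to a subsequence, since additional data only decrease widths. By Cauchy–Schwarz, the suboptimal pulls contribute $\lesssim\sqrt{dN_{\rm sub}\log m}$. Conclude with $b_t\le\sqrt\gamma\,w_t$ and (4). ∎

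## D Regret Proof

### D.1 Regret during exploitation

The event $\{Z>\beta\}$ has probability at most $\kappa/n$, so it contributes at most $2BL\kappa$ to $\mathbb E[R_n]$. Suppose from now on that $Z\le\beta$. Then $\theta^\star$ belongs to each convex set onto which the algorithm projects. Projections are nonexpansive, so
$$\tilde\theta_t\in\Theta\quad(t\ge1),\qquad\|\tilde\theta_t-\theta^\star\|_{V_t}^2\le Z\le\beta\quad(t\ge0). \tag{5}$$
The test can therefore pass only if $\theta^\star\notin\mathrm{Alt}(\tilde\theta)$. Exploitation thus incurs no regret.

### D.2 Regret during exploration

The regret, the information, and the information target of the window are
$$R=\langle N,\Delta\rangle,\qquad J=I(N),\qquad W=\sum_t1/z_{k(t)},$$
where $k(t)$ is the phase of round $t$. Let $\mathrm{bias}(m)=\Lambda\sum_{k\le k_1}e^{2k}\varepsilon(z_k)$. Since $e^{2k_1}\lesssim m$, Lem. 1(c) gives
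$$\mathrm{bias}(m)=o(m),\qquad\text{and under (R)}\quad \mathrm{bias}(m)\lesssim\Lambda\zeta\sqrt m/z_0\le m^{3/4}\ \text{ for large }m. \tag{6}$$

**Lemma 4.** *On $G_m\cap\{Z\le\beta\}$ we have $J\le\ell+D\Psi$ and, for every $\lambda\in[0,\lambda_{\max}]$,*
$$0\le R-v^\star J\le(\lambda-v^\star)(J-W)+\mathcal E, \tag{7}$$
*where $\mathcal E$ is an absolute constant times $(1+\Lambda D)\Psi+C_{\rm opt}\sqrt T+\mathrm{bias}(m)$.*

*Proof.* The left inequality is (2). We may assume that $\mathcal T$ is nonempty.

**Step 1: the test.** Let $N'$ be $N$ without the last round of $\mathcal T$, and let $\tilde\theta$ be the estimate used in that round. The test failed, so $I_{\tilde\theta}(N')\le\ell$. By Cauchy–Schwarz, (5) and (G1), we have $\langle N',|\mu_{\tilde\theta}-\mu_{\theta^\star}|\rangle\le\sqrt{TZ}\le\sqrt{\gamma T}$. Lem. 1(a) now gives
$$J\le\ell+D\sqrt{\gamma T}+DBL\le\ell+D\Psi .$$

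**Step 2: optimism.** For $t\in\mathcal T$ in phase $k$, (4), (5) and (G1) give $|\mu_{\tilde\theta}-\mu_{\theta^\star}|\le b_t$. With Lem. 1(a), every policy $\omega$ therefore satisfies
$$\begin{aligned}-u_t&\le f_t(\omega)-\langle\rho\omega,\mu_{\theta^\star}\rangle\le u_t+2\langle\hat\rho\omega,b_t\rangle,\\ -Du_t&\le g_t(\omega)+1/z_k-I(\rho\omega)\le D\big(u_t+2\langle\hat\rho\omega,b_t\rangle\big).\end{aligned}$$
Let $\omega^k$ attain $\varepsilon(z_k)$. The lower bounds at $\omega^k$ and the first upper bound at $\omega_t$ yield
$$\langle\rho\omega_t,\Delta\rangle-\frac{v^\star+\Lambda\varepsilon(z_k)}{z_k}\le f_t(\omega^k)+\lambda_tg_t(\omega^k)-f_t(\omega_t)+(2+\Lambda D)e_t. \tag{8}$$
Put $\hat J=W+\sum_tg_t(\omega_t)$. The second upper bound and superadditivity give $\hat J\le I(\bar N)+D\sum_te_t$. Every alternative is within distance $2B$ of $\theta^\star$, so (G3) gives $I(\bar N)\le J+4DBL\sqrt{T\log m}$. Hence
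$$\hat J\le J+4D\Psi. \tag{9}$$

**Step 3: the updates.** The supergradients of an infimum of linear forms are the forms in their closed convex hull that attain the infimum. Up to a function of $x$ alone, which does not affect the update, we can thus write
$$q_t=\hat\rho\,(\mu_{\tilde\theta}+b_t+\lambda_ty_t),\qquad Db_t\le y_t\le D(BL+\sqrt\gamma),\qquad\langle\hat\rho\omega_t,y_t\rangle=g_t(\omega_t)+1/z_k .$$
Recall that $\alpha_k\le m^{-3/8}$. For large $m$ we get $\alpha_k|q_t|\le1$ and
$$\begin{aligned}\alpha_k\big(\langle\omega_t,q_t^2\rangle+g_t(\omega_t)^2\big)&\le\alpha_k(2B^2L^2+1)+\alpha_k\big(2(\lambda_{\max}+1/D)^2+1\big)\langle\hat\rho\omega_t,y_t^2\rangle\\&\le\alpha_k(2B^2L^2+1)+m^{-1/4}\langle\hat\rho\omega_t,y_t\rangle .\end{aligned}$$
Over the exploration rounds of one phase, complete or not, the usual bounds for exponential weights and projected gradient descent read
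$$\sum\langle\omega^k-\omega_t,q_t\rangle\le\frac{|\mathcal X|\log|\mathcal A|}{\alpha_k}+\alpha_k\sum\langle\omega_t,q_t^2\rangle,$$
$$\sum(\lambda_t-\lambda)g_t(\omega_t)\le\frac{\lambda_{\max}^2}{2\alpha_k}+\frac{\alpha_k}2\sum g_t(\omega_t)^2 .$$
The first follows by telescoping the log-normalizer in each context, using $e^u\le1+u+u^2$ for $|u|\le1$. The second follows by telescoping $(\lambda_t-\lambda)^2$. Add the two, use concavity, and sum over phases. Since $\alpha_kp_k=1/\alpha_k=\sqrt{p_k}$, for an absolute constant $C$ we obtain
$$\sum_t\big(f_t(\omega^{k(t)})+\lambda_tg_t(\omega^{k(t)})-f_t(\omega_t)\big)\le\lambda(\hat J-W)+m^{-1/4}\hat J+C\,C_{\rm opt}\sqrt T. \tag{10}$$

Now sum (8), using $p_k/z_k\le2e^{2k}$, and insert (10) and (9). By (G3), $R\le\langle\bar N,\Delta\rangle+4\Psi$. By Step 1 and $\ell\le m$, we have $m^{-1/4}J\le\sqrt T+D\Psi$. The result is $R-v^\star W\le\lambda(J-W)+\mathcal E$, which rearranges to (7). ∎

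### D.3 Two choices of the multiplier

We remain on $G_m\cap\{Z\le\beta\}$. By Lem. 1(b) and Asm. 2, $v^\star<\lambda_{\max}$. Lem. 3 with $N_{\rm sub}\le T$ bounds $\Psi$ by a polynomial in (3) times $m^{3/4}\log m$. Together with (6), this gives, for large $m$,
$$D\Psi+\frac{\mathcal E}{\lambda_{\max}-v^\star}\le m .$$

**Take $\lambda=\lambda_{\max}$ in (7).** Then
$$W\le J+\frac{\mathcal E}{\lambda_{\max}-v^\star}\le2m .$$
Completing phase $k_1$ would by itself contribute $p_{k_1}/z_{k_1}\ge3m$ to $W$. So this phase is never completed. Every exploration round outside $\mathcal T$ therefore lies in a phase $k\le k_0$, and $R_n-R\lesssim BLm^{3/4}$.

**Take $\lambda=v^\star$ in (7).** Then
$$R\le v^\star\ell+v^\star D\Psi+\mathcal E. \tag{11}$$
In particular $R\le2\lambda_{\max}m$, so $N_{\rm sub}\le2\lambda_{\max}m/\Delta_{\min}\le T/(d\log m)$ for large $m$. Lem. 3 now gives $\Psi\lesssim(BL+\sqrt{c_0d})\sqrt{|\mathcal X|T\log m}$. Substituting into (11), we conclude that
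$$R_n-v^\star\ell\lesssim C_1m^{3/4}\sqrt{\log m}+\mathrm{bias}(m)\qquad\text{on }G_m\cap\{Z\le\beta\}. \tag{12}$$

### D.4 Proof of Thm. 2

Let $M$ be the least integer $m\ge m_1$ for which $G_m$ holds. By Lem. 2,
$$\mathbb E[M]\le m_1+\sum_{m\ge m_1}\mathbb P(G_m^c)\lesssim m_1+\kappa\lesssim m_1 .$$
The bound (12) is pathwise, so it applies at $m=M$. As $m^{-1/4}\sqrt{\log m}$ decreases for $m\ge e^2$, we have $M^{3/4}\sqrt{\log M}\le(M/m_1)\,m_1^{3/4}\sqrt{\log m_1}$. Taking expectations and adding the contribution of $\{Z>\beta\}$ gives
$$\mathbb E[R_n]-v^\star\ell\lesssim C_1m_1^{3/4}\sqrt{\log m_1}+\mathbb E[\mathrm{bias}(M)]+BL\kappa .$$
By (1) and $\log\log n\le\sqrt{\log n}$, we have $\ell\lesssim\log n+(c_0d/\sigma^2)^2$. Hence $m_1\lesssim\max\{\log n,m_0\}$.

(i) By (6), for each $s>0$ there is $C_s$, independent of $n$, with $\mathrm{bias}(m)\le sm+C_s$. Thus $\mathbb E[\mathrm{bias}(M)]=o(\log n)$. Since $\ell/\log n\to1$, the claim follows.

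(ii) Under (R), (6) absorbs the bias into the first term of (12). The stated bound follows with $C_{\log}\lesssim C_1$ and $C_{\rm const}\lesssim C_1m_0^{3/4}\sqrt{\log m_0}+BL\kappa$. ∎

## E Confidence Set for Regularized Least Squares

Let $\Xi_t=\sum_{s\le t}\phi_s\xi_s$ and $V_t^0=V_t-\nu\,\mathrm{Id}$. We use the classical self-normalized bound [9, Thm. 1]. For a fixed matrix $\Gamma\succ0$, with probability at least $1-\delta$,
$$\|\Xi_t\|^2_{(\Gamma+V^0_t)^{-1}}\le2\sigma^2\Big(\log\frac1\delta+\frac12\log\frac{\det(\Gamma+V_t^0)}{\det\Gamma}\Big)\qquad\text{for all }t. \tag{13}$$

**Proof of Thm. 1.** Let $\psi_1,\dots,\psi_K$ list the features and the $d$ coordinate vectors scaled by $\sqrt\nu$. For $t\le n$ we have $V_t=\sum_in_i\psi_i\psi_i^\top$ with $n_i\in\{0,\dots,n\}$. By the Cauchy–Binet formula,
$$\det V_t=\sum_{|\mathcal S|=d}\det\Big(\sum_{i\in\mathcal S}n_i\psi_i\psi_i^\top\Big).$$
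Take the largest term and round its $d$ weights, which are positive, down to powers of $e$. The resulting matrix $U$ satisfies
$$0\prec U\preceq V_t,\qquad\det V_t\le(eK)^d\det U .$$
It belongs to a deterministic family of at most $(K\log(en))^d$ positive definite matrices. Apply (13) with $\Gamma=U/\log n$, taking a union bound over the family. For the matrix selected at time $t$,
$$\Gamma+V_t^0\preceq\big(1+\tfrac1{\log n}\big)V_t,\qquad\frac{\det(\Gamma+V_t^0)}{\det\Gamma}\le\big(eK\log(en)\big)^d .$$
Thus, with probability at least $1-\delta$, for all $t\le n$,
$$\|\Xi_t\|^2_{V_t^{-1}}\le2\sigma^2\big(1+\tfrac1{\log n}\big)\big(\log\tfrac1\delta+H_n\big).$$
Finally, $\hat\theta_t-\theta^\star=V_t^{-1}(\Xi_t-\nu\theta^\star)$, so $\|\hat\theta_t-\theta^\star\|_{V_t}\le\|\Xi_t\|_{V_t^{-1}}+B\sqrt\nu$. ∎

**The radius of [1].** We read the formula in [1, Thm. 4] as it is derived there. That is, its entropy term $\Upsilon_n$ carries the factor $\sigma^2$ that is missing from the final display, and its number of peeling slices is at least one. Monotonicity and the last two conditions in (1) hold by inspection.

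The formula is at least $r_{n,\delta}(\Upsilon_n)$. Moreover, $\Upsilon_n$ is a sum of two terms $d\log(\cdot)$ whose arguments exceed $\log(en)$. Therefore
$$\Upsilon_n\ge2d\log\log(en)\ge H_n-\log\kappa\qquad\text{for }\kappa=(2K)^{3d/2},$$
and $\kappa=1$ suffices once $\log n\ge(2K)^3$. Thm. 1 at level $\kappa\delta$ gives the first condition in (1).

We do not use the claim of [1] that $\kappa=1$ always suffices. Its proof [1, App. J.2] passes from coordinatewise bounds to a bound in the $V_t$-norm, which is not valid for general non-diagonal $V_t$. For unrestricted adaptive features in continuous time, the log-determinant in (13) is unavoidable [10].

## F An Irregular Instance

**Proof of Prop. 2.** Take one context, three arms whose features are the standard basis of $\mathbb R^3$, and $\sigma^2=1/2$, so that $\ell=\beta$. Let $\Theta$ be the convex hull of
$$\theta^\star=(0,-1,-4)\qquad\text{and}\qquad\theta_u=(-u^2,\,0,\,-1-u),\quad u\in[0,1].$$
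The gaps are $(0,1,4)$. Each $\theta_u$ is an alternative, with $\mathrm{kl}(\theta^\star,\theta_u)=(u^4,1,(3-u)^2)$. The only alternative with first coordinate $0$ is $\theta_0$. By compactness, for each $c>1/9$ the allocation $(s,0,c)$ has information at least $1$ when $s$ is large. Hence $v^\star\le4/9$.

Take $m=m_1$, which is of order $\ell$. By Lem. 2, the event $G_m\cap\{Z\le\beta\}$ has probability $1-O(\ell^{-3/2})$. On this event, App. D.3 shows that there are fewer than $T=O(\ell^{3/2})$ exploration rounds. For large $n$, some round $t\le T$ therefore exploits.

In that round $\mathrm{Alt}(\tilde\theta)=\mathrm{Alt}(\theta^\star)$, so $\|\tilde\theta-\theta_u\|^2_{V_{t-1}}>\ell$ for every $u$. By (5) and (G1), $\|\tilde\theta-\theta^\star\|^2_{V_{t-1}}=O(\log\ell)$. The triangle inequality shows that the pull counts before round $t$ satisfy
$$n_1u^4+n_2+n_3(3-u)^2\ge\ell-O\big(\sqrt{\ell\log\ell}\big).$$
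Choose $u=\ell^{-1/5}$. Then $n_1u^4\le Tu^4=O(\ell^{7/10})$, and
$$R_n\ge n_2+4n_3\ge\frac{4\big(\ell-O(\ell^{7/10})\big)}{(3-u)^2}\ge\frac49\ell+\frac8{27}\ell^{4/5}-O(\ell^{7/10}).$$
Since $R_n\ge0$ always, $\ell\sim\log n$ and $8/27>1/4$, taking expectations proves the claim. ∎
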